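\documentclass[12pt,abstract]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Gr}{Gr}

\begin{document}

\title{The number of equivalent patterns of strategic variables in an asymmetric multi-player zero-sum game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a zero-sum game with $n\geq 3$ players, differentiable payoffs and no symmetry, in which Player $i$ may use any linear combination of two scalar variables $t_i$ and $s_i$ as a strategic variable. We ask how many such choices, called patterns, can have the same interior equilibrium. The answer has three parts.
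\begin{enumerate}
\item If the cross effects $\partial s_i/\partial t_j$ are nonzero and have the form $\mu_i\omega_j$, every pattern that satisfies the first-order conditions at an outcome lies on a curve of such patterns. For all other nonzero cross effects, the number of these patterns is finite for almost all payoff gradients.
\item The number of regular (nondegenerate) patterns with a common equilibrium has an explicit bound, which is $1, 6, 23, 90, 369$ for $n=3,\dots,7$. For generic data this is the exact number of complex patterns that satisfy the first-order conditions.
\item For large $n$, the largest possible number of real regular patterns with a common Nash equilibrium lies between $(\sqrt n/4)^n$ and $(6\sqrt n)^n$.
\end{enumerate}
\end{abstract}

\begin{description}
\item[Keywords:] multi-player zero-sum game, two strategic variables, equivalence of equilibria, Schubert calculus
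\end{description}

\section{Introduction}

Suppose that each player of a zero-sum game has two strategic variables $t_i$ and $s_i$, such as the output and the price of a firm that maximizes its relative profit. A choice of one variable for each player is a \emph{pattern} of competition. \cite{st1} study three players of whom A and B are symmetric. They show that if A and B use the same kind of variable, a switch by Player C from $t_C$ to $s_C$ leaves the equilibrium unchanged\footnote{\cite{st2} extend this to $n$ players of whom $n-1$ are symmetric. For fully symmetric games see \cite{hst}.}. In their oligopoly example other switches do move the equilibrium.

The reason for this equivalence does not depend on what $s_C$ is. If a player may also commit to a linear combination of the two variables, for example a supply function with a given slope\footnote{For the choice between price and quantity see \cite{sv}. Supporting a prescribed outcome by suitable supply functions is an idea found in \cite{km}.}, the two equivalent patterns are two points of a whole curve. We ask what remains of this curve when no two players are symmetric: \emph{how many patterns can have the same equilibrium?} The answer also tells us how much an observer who knows the payoffs can learn about the strategic variables from the outcome.

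We take scalar variables, differentiable payoffs and $n\geq3$ players. A pattern \emph{supports} an interior outcome if the first-order conditions for equilibrium hold there. It is \emph{regular} if these conditions have a nonsingular Jacobian with respect to the pattern. Section \ref{main} contains the following results.
\begin{enumerate}
\item Let all cross effects $\partial s_i/\partial t_j$ be nonzero. If they have the form $\mu_i\omega_j$, every supporting pattern lies on a curve of supporting patterns, whatever the zero-sum payoffs are. Otherwise, for almost all payoff gradients, every supporting pattern is regular.
\item An outcome has at most $N_n-1$ regular supporting patterns, where $N_n$ is given by formula (\ref{N}) below. Generically there are exactly $N_n-1$ complex ones, and the number of real ones has the parity of $n$.
\item For large $n$ we have $N_n\leq(6\sqrt n)^n$, and there are quadratic zero-sum games in which at least $(\sqrt n/4)^n$ real regular patterns have the same unique pure Nash equilibrium.
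\end{enumerate}

The closest earlier bound that we know comes from finite games. As equations for the pattern, the first-order conditions have the same multilinear format as the equations for totally mixed equilibria of $n$ players with two actions each. The count of \cite{mm} therefore bounds the number of regular patterns by the number of derangements, which is about $n!/e$\footnote{See also \cite{aps}. For $n=3$ our equations describe a classical construction, a triangle with vertices on three given lines and sides through three given collinear points, and the curve in the first result is a form of Desargues' theorem.}. Our results show that, up to an exponential factor, the true maximum is the square root of that bound.

Section \ref{model} sets up the game and gives three lemmas. In Section \ref{ex} we return to relative profit maximization and exhibit equivalent patterns for three firms with three different costs.

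\section{The model}\label{model}

The players are $1,\dots,n$, with $n\geq3$. An outcome is a point $t=(t_1,\dots,t_n)$ of an open subset of $\R^n$. The second variables are $s_i=f_i(t)$ and the payoffs are $u_i(t)$. All these functions are continuously differentiable, and $\sum_iu_i=0$.

Fix an outcome $t^*$, and let $V$ be the $n$-dimensional space of differentials at $t^*$. Put
\[
J_{ij}=\frac{\partial f_i}{\partial t_j}(t^*),\qquad \alpha_i=du_i\in V,\qquad W_i=\spn(dt_i,ds_i)\subset V.
\]
Then $\sum_i\alpha_i=0$. We assume that $J$ is invertible and that each $W_i$ has dimension two.

In a \emph{pattern}, Player $i$ uses a nonzero linear combination of $t_i$ and $s_i$, and proportional combinations are identified. We represent this variable by its differential $y_i\in W_i$. We require $y_1,\dots,y_n$ to be a basis of $V$, so that the chosen variables determine the outcome near $t^*$. The outcome $t^*$ is a \emph{Nash equilibrium} of the pattern if, for each $i$, it maximizes $u_i$ among the outcomes at which the variables of the other players have the same values as at $t^*$. It is \emph{strict} if it is the only maximizer for each $i$. Two patterns are \emph{equivalent at $t^*$} if $t^*$ is a Nash equilibrium of both.

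Let $v_1,\dots,v_n$ be the basis dual to $y_1,\dots,y_n$. Player $i$ moves the outcome in the direction $v_i$, so a Nash equilibrium satisfies
\begin{equation}
\alpha_i(v_i)=0,\quad\text{that is,}\quad \alpha_i\in\spn(y_j:j\neq i),\qquad i=1,\dots,n.\label{foc}
\end{equation}
A pattern that satisfies (\ref{foc}) is called \emph{supporting}. Write $\alpha_i=\sum_jM_{ij}y_j$. The pattern is supporting exactly when $M$ belongs to
\[
\M=\Big\{M:\ M_{jj}=0\ \text{and}\ \sum_iM_{ij}=0\ \text{for all }j\Big\}.
\]

Choose $z_j\in W_j$ independent of $y_j$, and put $Q_{ji}=z_j(v_i)$. If each $y_j$ is replaced by $y_j+\varepsilon_jz_j$, then $v_i$ changes to first order by $-\sum_j\varepsilon_jQ_{ji}v_j$. Hence the Jacobian of (\ref{foc}) with respect to $\varepsilon$ is $-R$, where
\begin{equation}
R_{ij}=M_{ij}Q_{ji}.\label{R}
\end{equation}
A supporting pattern is \emph{regular} if $\det R\neq0$. By the implicit function theorem a regular pattern is isolated, and it persists under small changes of $(J,\alpha)$. These definitions also make sense over $\C$, which gives \emph{complex} supporting patterns.

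At the equilibrium of \cite{st1}, symmetry gives $M_{AC}=M_{BC}$. Since $M\in\M$, column $C$ of $M$ is zero, and (\ref{foc}) does not restrict $y_C$. This is the curve mentioned in the Introduction.

We use two known results. The first is due to \cite{rado}.

\begin{lemma}\label{lrado}
Let $L_1,\dots,L_n$ be subspaces of a finite-dimensional vector space. There are linearly independent vectors $r_j\in L_j$, $j=1,\dots,n$, if and only if $\dim\sum_{j\in I}L_j\geq|I|$ for every set $I$ of indices.
\end{lemma}

The second is a case of Theorem 1 of \cite{sot}. Let
\[
T_k=\frac{(k^2)!}{\prod_{a,b=1}^k(a+b-1)}
\]
be the number of standard Young tableaux of shape $k\times k$.

\begin{lemma}\label{lsot}
Let $k\geq2$ and $m=k^2$. There are two-dimensional subspaces $L_1,\dots,L_m$ of $\R^m$ such that the Schubert varieties $\{H:H\cap L_j\neq0\}$ in the Grassmannian of codimension $k$ subspaces of $\C^m$ meet transversally in $T_k$ points, all of which are real.
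\end{lemma}

Sottile's theorem gives transversality and reality. By Pieri's rule, the number of points is the number of semistandard tableaux with $k$ columns of length $m-k$ in which each of $1,\dots,m$ occurs $k-1$ times. Listing the letters missing from each column, with the columns in reverse order, is a bijection onto the standard $k\times k$ tableaux.

The next lemma tells us when regularity is possible.

\begin{lemma}\label{lreg}
Let $Q$ be a real or complex $n\times n$ matrix whose off-diagonal entries are nonzero. The matrix (\ref{R}) is singular for all $M\in\M$ if and only if there are numbers $\mu_j,\omega_i$ with $Q_{ji}=\mu_j\omega_i$ for all $i\neq j$.
\end{lemma}

\begin{proof}
As $M$ ranges over $\M$, the columns of $R$ range independently over the subspaces
\[
L_j=\Big\{r:\ r_j=0,\ \sum_{i\neq j}r_i/Q_{ji}=0\Big\},
\]
which have dimension $n-2\geq1$. The only coordinate that vanishes identically on $L_j$ is the $j$th. So the $L_j$ are distinct, and any two of them span a space of dimension at least $n-1$. By Lemma \ref{lrado}, $R$ is always singular if and only if a nonzero vector $\lambda$ annihilates every $L_j$. This means that there are $\mu_j$ with $\lambda_i=\mu_j/Q_{ji}$ for all $i\neq j$. Since $n\geq3$, one nonzero $\lambda_i$ forces all $\lambda_i$ to be nonzero, and we put $\omega_i=1/\lambda_i$.
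\end{proof}

\section{The main results}\label{main}

We call $J$ \emph{aggregative} if $J_{ij}=\mu_i\omega_j$ for all $i\neq j$. For $n=3$ and nonzero cross effects this is the single condition
\begin{equation}
J_{12}J_{23}J_{31}=J_{21}J_{32}J_{13},\label{cyc}
\end{equation}
which every symmetric matrix satisfies.

\begin{theorem}\label{t1}
Suppose that $J_{ij}\neq0$ for all $i\neq j$.
\begin{enumerate}
\item If $J$ is aggregative, every supporting pattern lies on a curve of supporting patterns. Moreover, an outcome that has a supporting pattern satisfies
\begin{equation}
\sum_{i=1}^n\frac1{\omega_i}\frac{\partial u_i}{\partial t_i}(t^*)=0.\label{cons}
\end{equation}
\item If $J$ is not aggregative, the zero-sum gradients $\alpha$ that have a supporting pattern form a set with nonempty interior. For almost every $\alpha$ in this set, all supporting patterns are regular.
\end{enumerate}
\end{theorem}

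\begin{proof}
\begin{enumerate}
\item Put $e_i=\omega_i\,dt_i$ and $\omega=\sum_ie_i$. Then $W_i=\spn(e_i,\omega)$. Write $\alpha_i=\sum_jA_{ij}e_j$. The columns of $A$ sum to zero, and (\ref{cons}) says that $\tr A=0$.

First let $y_i=e_i-\kappa_i\omega$ for all $i$. These form a basis exactly when $\sum_i\kappa_i\neq1$. Player $i$ moves in the direction on which $\omega=1$ and $e_j=\kappa_j$ for $j\neq i$. So (\ref{foc}) becomes
\begin{equation}
A_{ii}+\sum_{j}(A_{ij}-A_{ii})\kappa_j=0,\qquad i=1,\dots,n.\label{lin}
\end{equation}
The left-hand sides add up to $(1-\sum_j\kappa_j)\tr A$. Thus a supporting pattern forces $\tr A=0$. The $n$ affine equations (\ref{lin}) then add up to zero identically, so every solution lies on a line of solutions. Near the given solution, $\sum_j\kappa_j\neq1$ continues to hold.

In the remaining case exactly one player uses $\omega$, say $y_1=\omega$, and $y_j=e_j-\kappa_j\omega$ for $j\neq1$. These always form a basis. The condition of Player $i\neq1$ is $A_{ii}=A_{i1}$. It does not involve $\kappa$, and it gives $\tr A=\sum_iA_{i1}=0$. The condition of Player 1 is the first equation of (\ref{lin}), which is one affine equation in $n-1\geq2$ unknowns. Again every solution lies on a line of solutions.

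\item The pairs $(y,\alpha)$ with $y$ supporting form a vector bundle over the patterns, of rank $\dim\M=n(n-2)$. Its dimension $n(n-1)$ equals that of the space of zero-sum gradients. The projection $(y,\alpha)\mapsto\alpha$ is a local diffeomorphism exactly at the regular pairs. For $y_i=dt_i$ and $z_i=ds_i$ we have $Q=J$, so Lemma \ref{lreg} provides a regular pair. Hence the image has nonempty interior. By Sard's theorem the image of the non-regular pairs has measure zero.\qedhere
\end{enumerate}
\end{proof}

We now count the regular patterns. Let
\[
\Delta(\xi_1,\dots,\xi_k)=\prod_{a\neq b}\frac{\xi_a-\xi_b}{1+\xi_a-\xi_b},
\]
and let $\operatorname{Res}$ denote the coefficient of $(\xi_1\cdots\xi_k)^{-1}$ in a Laurent expansion at the origin. Put $\chi_{n,0}=1$ and
\begin{equation}
\chi_{n,k}=\frac1{k!}\operatorname{Res}\bigg[\Delta(\xi)\Big(1+\sum_{a=1}^k\frac1{\xi_a(1+\xi_a)}\Big)^n\bigg],\qquad
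N_n=\sum_{0\leq k\leq\sqrt n}(-1)^{n-k}\chi_{n,k}.\label{N}
\end{equation}
The first values are as follows.
\[
\begin{array}{l|rrrrr}
n&3&4&5&6&7\\\hline
\chi_{n,1}&3&-4&15&-36&105\\
\chi_{n,2}&&2&-10&54&-266\\
N_n-1&1&6&23&90&369\\
\text{derangements}&2&9&44&265&1854
\end{array}
\]

\begin{theorem}\label{t2}
Every outcome of an $n$-player zero-sum game, $n\geq3$, has at most $N_n-1$ regular supporting patterns. If $(J,\alpha)$ lies outside a proper algebraic subset of $\{(J,\alpha):\sum_i\alpha_i=0\}$, there are exactly $N_n-1$ complex supporting patterns, and all of them are regular.
\end{theorem}

\begin{proof}
We work over $\C$. We define an intersection number $\nu$, show that the zero-sum count is $\nu-1$, and evaluate $\nu$ at other data, for which the equations become a gradient system.
\begin{enumerate}
\item Let $\PP=\PP(V)$, and let $\PP^*$ be the space of hyperplanes of $V$. Define
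\[
\Sigma^\circ=\{(y,h)\in(\PP\times\PP^*)^n:\ y_1,\dots,y_n\text{ independent},\ h_i=\spn(y_j:j\neq i)\},
\]
and let $\Sigma$ be its closure. It is irreducible of dimension $n(n-1)$, and $\partial\Sigma=\Sigma\setminus\Sigma^\circ$ has smaller dimension. Everywhere on $\Sigma$ we have $y_j\in h_i$ for $j\neq i$.

Let $\D=(\Gr(2,V)\times\PP)^n$ be the space of data $\delta=(W_i,[\alpha_i])_{i}$, not necessarily zero-sum. Put
\[
Z(\delta)=\{(y,h):\ y_i\in\PP(W_i)\text{ and }\alpha_i\in h_i\text{ for all }i\}.
\]
This is a product of linear spaces, of codimension $n(n-1)$. The number $\nu=[\Sigma]\cdot[Z(\delta)]$ does not depend on $\delta$. The supporting patterns are the points of $\Sigma^\circ\cap Z(\delta)$.

Where any $n-1$ of the $y_j$ are independent, $\Sigma$ is the graph of the morphism $y\mapsto h$. There $\Sigma\cap Z(\delta)$ is defined in $\prod_i\PP(W_i)$ by
\begin{equation}
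F_i(y)=\det(y_1,\dots,y_{i-1},\alpha_i,y_{i+1},\dots,y_n)=0,\qquad i=1,\dots,n.\label{F}
\end{equation}
The intersection is transversal exactly when the Jacobian of $F$ is nonsingular. On $\Sigma^\circ$ we have $F_i=\det(y)\,\alpha_i(v_i)$, so transversality is the same as regularity.

\item Let $\D_0\subset\D$ be the irreducible hypersurface on which $\alpha_1,\dots,\alpha_n$ are linearly dependent. At a general point of $\D_0$ the $\alpha_i$ span a hyperplane $H$ and can be scaled to sum to zero. We show that such a point has exactly $\nu-1$ supporting patterns, all regular.

We use two facts. First, for each $\sigma\in\Sigma$ the set $\{\delta:\sigma\in Z(\delta)\}$ is a product of projective spaces, of codimension $n(n-1)$ in $\D$. In particular, the variety $\mathcal I$ of pairs $(\sigma,\delta)$ with $\sigma\in\Sigma\cap Z(\delta)$ is irreducible of dimension $\dim\D$. Second, by Lemma \ref{lrado}, one can choose independent $\alpha_i\in h_i$ unless $h_1=\dots=h_n$.

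Consider the pairs in $\mathcal I$ for which $\sigma\in\Sigma^\circ$ and the $\alpha_i$ can be scaled to sum to zero. They are the image of the irreducible family of triples $(y,z,M)$, where $M\in\M$ has no zero row. They lie over $\D_0$, so by the second fact their closure has dimension at most $\dim\D_0$. In this family $Q$ is a general matrix, so a general member is regular by Lemma \ref{lreg}. The non-regular pairs therefore have dimension less than $\dim\D_0$, and a general $\delta\in\D_0$ has only regular supporting patterns.

Next let $\Gamma$ be an irreducible component of $\partial\Sigma$. The set of $\delta$ for which $Z(\delta)$ meets $\Gamma$ is closed and irreducible, of dimension at most $\dim\D_0$. So either it misses a general point of $\D_0$, or it equals $\D_0$. In the latter case the second fact gives $h_1=\dots=h_n$ on all of $\Gamma$. Hence, for general $\delta\in\D_0$, the only possible point of $\partial\Sigma\cap Z(\delta)$ is
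\[
\sigma_0:\qquad h_1=\dots=h_n=H,\qquad y_j\text{ spans }W_j\cap H.
\]
Any $n-1$ of these $y_j$ are independent, so $\sigma_0$ does lie on $\Sigma$, and (\ref{F}) applies there.

Scale the $y_j$ so that $\sum_jy_j=0$. Write $\alpha_i=\sum_lc_{il}y_l$ and choose $z_j\in W_j\setminus H$. Let $D_j\neq0$ be the determinant of $y_1,\dots,y_n$ with $z_j$ in place of $y_j$. The derivative of $F_i$ along $y_j+\varepsilon_jz_j$ is
\[
\frac{\partial F_i}{\partial\varepsilon_j}=(c_{ii}-c_{ij})D_j.
\]
As the $\alpha_i$ vary in $H$, the matrix $(c_{ii}-c_{ij})$ runs through all matrices with zero diagonal, and a general such matrix is nonsingular. Thus $\sigma_0$ is a transversal intersection point. The other $\nu-1$ points lie in $\Sigma^\circ$.

The data obtained from pairs $(J,\alpha)$ with $\sum_i\alpha_i=0$ are, up to the action of $GL(V)$, dense in $\D_0$. So the count $\nu-1$ holds for general $(J,\alpha)$. Regular patterns persist under perturbation, so no $(J,\alpha)$ has more than $\nu-1$ of them. It remains to prove $\nu=N_n$.

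\item Consider data with $\alpha_i\in W_i$ for every $i$\footnote{Such data arise when firms maximize absolute profits, since the profit of a firm is a function of its own output and price.}. The group $GL(V)^n$ acts transitively on these data. It has $2^n$ orbits on $(\PP\times\PP^*)^n$, distinguished by which of the relations $y_i\in h_i$ hold. The $i$th factor of $Z(\delta)$ is irreducible and is not contained in the hypersurface $y_i\in h_i$. Hence $Z(\delta)$ meets every orbit in codimension $n(n-1)$.

By the theorem of \cite{kl}, a general translate of a subvariety of a complex homogeneous space meets a given subvariety in the expected dimension, and transversally if both are smooth. Apply this in each orbit. For general $\delta$ with $\alpha_i\in W_i$, the variety $Z(\delta)$ misses $\partial\Sigma$ and meets $\Sigma^\circ$ transversally, in $\nu$ points. At these points $\alpha_i\in h_i$ and $y_i\notin h_i$, so $y_i\neq[\alpha_i]$.

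Take $\alpha_1,\dots,\alpha_n$ as the standard basis of row vectors, and write $W_i=\spn(\alpha_i,B_i)$, where $B_i$ is row $i$ of a general matrix $B$. Then $y_i=B_i+d_i\alpha_i$ for some $d\in\C^n$. Put
\[
g(d)=\det(B+\diag d),\qquad U=\{d\in\C^n:g(d)\neq0\}.
\]
We have $F_i=\partial g/\partial d_i$. Therefore $g$ has exactly $\nu$ critical points in $U$, and they are nondegenerate.

\item We show that $\nu=(-1)^n\chi(U)$, where $\chi$ is the Euler characteristic\footnote{Counting critical points by an Euler characteristic is a known method; see \cite{dp} and \cite{huh}. The estimate at infinity used here is Malgrange's condition.}. Suppose that $|d|\to\infty$ along a sequence in $U$ on which
\[
(1+|d|)\,|\nabla g|/|g|\to0.
\]
The vector $v_i$ is column $i$ of $(B+\diag d)^{-1}$, and $\alpha_i(v_i)=(\partial g/\partial d_i)/g$. So $\alpha_i(v_i)\to0$ and $B_i(v_i)=1-d_i\alpha_i(v_i)\to1$. Hence $|v_i|$ is bounded away from zero, and $\alpha_i(v_i)/|v_i|\to0$. Every limit point of the corresponding points of $\Sigma^\circ$ therefore lies in $\Sigma\cap Z(\delta)$. Since $|d|\to\infty$, it has $y_i=[\alpha_i]$ for some $i$, contrary to Step 3.

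It follows that $\log|g|$ satisfies the Palais--Smale condition on every set $\{r_0\leq|g|\leq r_1\}$ with $r_0>0$, for the complete metric on $\C^n$ obtained by dividing the Euclidean metric tensor by $1+|d|^2$. Its critical points are nondegenerate and have index $n$, because it is locally the real part of a holomorphic function.

A complex polynomial is a locally trivial fibration over the complement of a finite set \citep{ver}. Choose $r_0,r_1$ so that the nonzero points of this set and the nonzero critical values have moduli in $(r_0,r_1)$. Then $U$ deformation retracts onto $\{r_0\leq|g|\leq r_1\}$. By Morse theory \citep{pal}, this set is obtained up to homotopy from $\{|g|=r_0\}$ by attaching $\nu$ cells of dimension $n$. The set $\{|g|=r_0\}$ is a bundle over a circle whose fibre is an affine variety, so its Euler characteristic is zero. Thus $\chi(U)=(-1)^n\nu$.

\item To compute $\chi(U)$, put
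\[
X_k=\{(d,K)\in\C^n\times\Gr(k,n):\ (B+\diag d)K=0\}.
\]
Over a point where the matrix has corank $r$, the fibre of $X_k$ is $\Gr(k,r)$, with Euler characteristic $\binom rk$. The sum $\sum_k(-1)^k\binom rk$ is $1$ for $r=0$ and $0$ otherwise. By additivity of the Euler characteristic,
\begin{equation}
\chi(U)=\sum_k(-1)^k\chi(X_k).\label{alt}
\end{equation}

Let $S$ be the tautological bundle on $\Gr(k,n)$. On $\prod_i\PP(W_i)\times\Gr(k,n)$, the conditions $y_i|_K=0$ define the zero locus of a section of $\bigoplus_i\mathcal O_{\PP(W_i)}(1)\otimes S^*$. We obtain $X_k$ from this locus by removing the divisors $y_i=[\alpha_i]$. Identify $\PP(W_i)$ with $\PP^1$ by the basis $(\alpha_i,B_i)$. As these pairs of vectors vary, the resulting sections generate the bundle. By Bertini's theorem, for general data the section is transversal to zero on the whole space and on every intersection of the removed divisors. The expected dimension is $n+k(n-k)-nk=n-k^2$. In particular, $X_k$ is empty for $k>\sqrt n$.

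Let $\xi_1,\dots,\xi_k$ be the Chern roots of $S^*$, and let $\eta_i$ be the class of a point of $\PP(W_i)$. Apply the Gauss--Bonnet and adjunction formulas to each of these zero loci and use inclusion--exclusion. The $i$th projective line contributes $(1+2\eta_i)-\eta_i$, and we get
\[
\chi(X_k)=\int c(T\Gr)\prod_{i=1}^n\bigg[(1+\eta_i)\prod_{a=1}^k\frac{\xi_a+\eta_i}{1+\xi_a+\eta_i}\bigg].
\]
The coefficient of $\eta_i$ in the bracket is
\[
\prod_a\frac{\xi_a}{1+\xi_a}\cdot\Big(1+\sum_a\frac1{\xi_a(1+\xi_a)}\Big).
\]
We have $c(T\Gr)=\prod_a(1+\xi_a)^n/\prod_{a\neq b}(1+\xi_a-\xi_b)$. For a symmetric series $\phi$, the standard integration formula on the Grassmannian is
\[
\int_{\Gr(k,n)}\phi=\frac1{k!}\operatorname{Res}\frac{\phi(\xi)\prod_{a\neq b}(\xi_a-\xi_b)}{(\xi_1\cdots\xi_k)^n}.
\]
Substitution gives $\chi(X_k)=\chi_{n,k}$. By (\ref{alt}) and Step 4, $\nu=N_n$.\qedhere
\end{enumerate}
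\end{proof}

The complex count has a consequence for real patterns.

\begin{corollary}\label{cor}
For real $(J,\alpha)$ outside the exceptional set of Theorem \ref{t2}, the number of real supporting patterns has the same parity as $n$. It is exactly one for $n=3$, at least one for odd $n$, and never one for even $n$.
\end{corollary}

\begin{proof}
Non-real patterns come in conjugate pairs, so we must show that $N_n-1\equiv n\pmod 2$. Expand the $n$th power in (\ref{N}). A term with no pole in some $\xi_a$ contributes nothing. So $\chi_{n,k}$ is a sum over unordered collections of $k$ disjoint nonempty subsets of $\{1,\dots,n\}$, in which a collection with sizes $m_1,\dots,m_k$ contributes the integer
\[
\rho=\operatorname{Res}\Big[\Delta(\xi)\prod_a\big(\xi_a(1+\xi_a)\big)^{-m_a}\Big].
\]
For $k=1$ we have $\rho=\pm\binom{2m_1-2}{m_1-1}$, which is odd only if $m_1=1$. Hence $\chi_{n,1}\equiv n$. For $k\geq2$ there are three cases.
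\begin{enumerate}
\item Some $m_a$ is even. Since $\Delta$ is an integral series in the squares $(\xi_a-\xi_b)^2$, modulo 2 only even powers of $\xi_a$ occur in the bracket. So $\rho$ is even.
\item Two sizes are equal, say $m_1=m_2$. The monomials of $\Delta$ with different exponents of $\xi_1$ and $\xi_2$ contribute in equal pairs. Those with equal exponents have even coefficients, because $\Delta$ is symmetric and vanishes at $\xi_1=\xi_2$. So $\rho$ is even.
\item The sizes are odd and distinct. The number of collections with these sizes is a multiple of $\binom{m_1+m_2}{m_1}$, which is even.
\end{enumerate}
Thus $\chi_{n,k}$ is even for $k\geq2$, and $N_n\equiv1+n$.
\end{proof}

Theorem \ref{t2} counts complex solutions of first-order conditions. We now show that real patterns and true Nash equilibria reach the same order of growth. Let $E_n$ be the largest number of regular patterns that are equivalent at one outcome of an $n$-player zero-sum game.

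\begin{theorem}\label{t3}
Let $k\geq2$ and $n\geq2k^2+3$. There is an $n$-player zero-sum game on $\R^n$, with quadratic payoffs and linear $f$, in which at least $T_k^2$ regular patterns have the same unique pure Nash equilibrium, and this equilibrium is strict. For all sufficiently large $n$,
\[
(\sqrt n/4)^n\leq E_n\leq N_n-1\leq(6\sqrt n)^n.
\]
\end{theorem}

\begin{proof}
Put $m=k^2$. We construct two groups of $m$ players so that the first-order conditions of each group hold whenever the other group solves the Schubert problem of Lemma \ref{lsot}.
\begin{enumerate}
\item Let $\bar H\subset\R^m$ be one of the $T_k$ solutions in Lemma \ref{lsot}. By transversality each $\bar H\cap L_j$ is a line, spanned by a vector $\bar y_j$. The tangent space of the $j$th Schubert variety at $\bar H$ consists of the linear maps $\phi:\bar H\to\R^m/\bar H$ with
\begin{equation}
\phi(\bar y_j)\in(L_j+\bar H)/\bar H.\label{tan}
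\end{equation}
Transversality says that only $\phi=0$ satisfies (\ref{tan}) for all $j$. In particular the $\bar y_j$ span $\bar H$.

Put $G=\R^m\oplus\Lambda$ with $\Lambda=\R^k$. Let $\tilde L_j\subset G$ be the graph of a general linear map $L_j\to\Lambda$, and let $y_j\in\tilde L_j$ be the lift of $\bar y_j$. The $\bar y_j$ span $\bar H$, and the $\Lambda$-components of the $y_j$ are general. Hence $y_1,\dots,y_m$ is a basis of the $m$-dimensional space $H=\bar H\oplus\Lambda$. There are finitely many solutions $\bar H$, so one choice of the $\tilde L_j$ works for all of them.

Choose $z_j\in\tilde L_j\setminus H$. For $\varepsilon\in\R^m$ define $\phi_\varepsilon:H\to G/H$ by $\phi_\varepsilon(y_j)=\varepsilon_jz_j+H$. If $\phi_\varepsilon$ vanishes on $\Lambda$, it descends to a map $\bar H\to\R^m/\bar H$ that satisfies (\ref{tan}). Therefore
\begin{equation}
\phi_\varepsilon|_\Lambda=0\quad\text{implies}\quad\varepsilon=0.\label{inj}
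\end{equation}

\item Divide $\{1,\dots,m\}$ into $k$ blocks of size $k$. For $j$ in the $r$th block let $\beta_j$ be a nonzero multiple of the $r$th basis vector of $\Lambda$. Since $k\geq2$, we can arrange that $\sum_j\beta_j=0$.

Let $\iota_1,\iota_2:G\to V'=\R^{2m}$ be general linear injections. Label $2m$ players by $(1,j)$ and $(2,j)$, and put
\[
W_{1j}=\iota_1\tilde L_j,\quad\alpha_{1j}=\iota_2\beta_j,\qquad W_{2j}=\iota_2\tilde L_j,\quad\alpha_{2j}=\iota_1\beta_j.
\]
The gradients sum to zero. Take any ordered pair $(H_1,H_2)$ of the spaces constructed in Step 1. Let group 1 use the image under $\iota_1$ of the basis $(y_j)$ of $H_1$, and let group 2 use the image under $\iota_2$ of the basis of $H_2$. For general $\iota_1,\iota_2$ these vectors form a basis of $V'$. The pattern is supporting, because $\alpha_{1j}\in\iota_2H_2$ and $\alpha_{2j}\in\iota_1H_1$. Different pairs give different patterns, so we have $T_k^2$ of them.

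\item We check regularity. The matrices $M$ and $R$ vanish within each group, so it suffices to show that the two off-diagonal blocks of $R$ are nonsingular. The dual basis vector $v_{1j}$ annihilates $\iota_2H_2$, and so it defines a linear functional $\bar v_j$ on $G/H_2$. By (\ref{R}), the block with rows in group 1 sends $\varepsilon\in\R^m$ to
\[
\big(\bar v_j(\phi_\varepsilon(\beta_j))\big)_{j=1}^m,
\]
where $\phi_\varepsilon$ is formed for $H_2$.

The annihilator of $\iota_2H_2$ maps onto the $k$-dimensional space $(G/H_2)^*$. For general $\iota_1$, the $v_{1j}$ are a general basis of this annihilator. Hence, in each of the $k$ blocks of indices, the $\bar v_j$ form a basis of $(G/H_2)^*$. If the displayed vector is zero, then $\phi_\varepsilon$ kills every basis vector of $\Lambda$, and $\varepsilon=0$ by (\ref{inj}). The other off-diagonal block is treated in the same way. We have imposed finitely many nonempty Zariski open conditions on $(\iota_1,\iota_2)$, so one real choice makes all $T_k^2$ patterns regular.

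\item There remain $n'=n-2m\geq3$ players. By Lemma \ref{lreg}, they can be given zero-sum data in $V''=\R^{n'}$ with a regular supporting pattern. In $V=V'\oplus V''$ we then have $T_k^2$ regular supporting patterns of all $n$ players.

Regard $V$ as the space of linear functions of $w=(w',w'')\in\R^{2m}\times\R^{n'}$, and let $t_i,s_i$ be general elements of $W_i$. Since a pattern exists, both $t$ and $s$ are linear coordinate systems. Put $q(w)=|w'|^2-|w''|^2$ and
\[
u_i(w)=\begin{cases}\alpha_i(w)-q(w)/(2m)&\text{for the first $2m$ players,}\\ \alpha_i(w)+q(w)/n'&\text{for the other players.}\end{cases}
\]
This game is zero-sum. In each of our patterns the first $2m$ players move only $w'$ and the others move only $w''$. So each payoff is strictly concave in the player's own variable. Since $\alpha_i(v_i)=0$, Player $i$ is at a best response at $w$ exactly when $w$ is orthogonal to $v_i$. The $v_i$ form a basis. Hence $w=0$ is the unique pure Nash equilibrium, and it is strict.

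\item The numbers $a+b-1$ in the definition of $T_k$ have mean $k$, so their product is at most $k^{k^2}$. Since $(k^2)!\geq(k^2/e)^{k^2}$, we get $T_k\geq(k/e)^{k^2}$. Take $k=\lfloor\sqrt{(n-3)/2}\rfloor$. Then $2k^2=n-O(\sqrt n)$, and
\[
\log E_n\geq n\log\frac{\sqrt n}{e\sqrt2}-O(\sqrt n\log n).
\]
The lower bound follows from $e\sqrt2<4$.

For the upper bound, estimate the residue in (\ref{N}) on the torus $|\xi_a|=1/4$. There $|\xi_a-\xi_b|\leq\frac12\leq|1+\xi_a-\xi_b|$, so $|\Delta|\leq1$. Cauchy's inequality gives
\[
|\chi_{n,k}|\leq\frac{(1+16k/3)^n}{4^kk!},\qquad N_n\leq e^{1/4}\Big(1+\frac{16}3\sqrt n\Big)^n.
\]
The last expression is less than $(6\sqrt n)^n$ for large $n$. Finally, $E_n\leq N_n-1$ by Theorem \ref{t2}.\qedhere
\end{enumerate}
\end{proof}

Regularity, strict concavity and nonsingularity of the best-response equations are open conditions. So the first assertion of Theorem \ref{t3} holds on an open set of quadratic zero-sum games with linear $f$.

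\section{Examples}\label{ex}

Let $n$ firms have outputs $x_i$, prices $p_i$ and constant marginal costs $c_i$. The inverse demand functions are $p_i=a_i-\sum_jP_{ij}x_j$, where $P$ is symmetric and positive definite with nonzero entries. As in the calculations of \cite{st1}, we impose no sign constraints. Firm $i$ maximizes
\[
\psi_i=\pi_i-\frac1{n-1}\sum_{j\neq i}\pi_j,\qquad\pi_i=(p_i-c_i)x_i.
\]
Its strategic variable is $(1-\theta_i)x_i-\theta_ip_i$ with $0\leq\theta_i\leq1$. Thus it sets an output, a price, or the intercept of an upward sloping supply function.

A change $(\dot x,\dot p)$ that keeps the variable of Firm $j$ fixed has $\dot x_j\dot p_j\geq0$. On the other hand, $\sum_j\dot x_j\dot p_j=-\dot x^{\top}P\dot x<0$ for $\dot x\neq0$. So no nonzero change keeps all variables fixed, and every $\theta\in[0,1]^n$ is a pattern. Moreover, along a deviation of Firm $i$ each rival's profit is convex and $\pi_i$ is strictly concave. For these patterns, therefore, an outcome is supported if and only if it is a strict Nash equilibrium.

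\begin{enumerate}
\item Example 1: Three firms with arbitrary $P$ and arbitrary costs.

The matrix $J=-P$ satisfies (\ref{cyc}). By Theorem \ref{t1}, an equilibrium of any pattern $\theta\in(0,1)^3$ is an equilibrium of every pattern on a curve through $\theta$. No two firms need to be alike.

\item Example 2: Uniform substitution among $n$ firms.

Let $p_i=a-x_i-b\sum_{j\neq i}x_j$ with $0<b<1$. Then $J$ is aggregative with $\omega_i=1$, so the conclusion of Example 1 holds for every $n\geq3$. With $X=\sum_ix_i$,
\[
\frac{\partial\psi_i}{\partial x_i}=a-c_i-2x_i-\frac{n-2}{n-1}\,b\,(X-x_i).
\]
By (\ref{cons}), every equilibrium of every pattern has the total output
\[
X=\frac{\sum_i(a-c_i)}{2+(n-2)b}.
\]
In particular, the six patterns of \cite{st1}, including the non-equivalent ones, all have $X=(3a-2c_A-c_C)/(2+b)$\footnote{For the comparison of individual Cournot and Bertrand outputs in this model see \cite{st0}.}.

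\item Example 3: Three different costs.

In Example 2 take $n=3$, $a=70$, $b=1/2$ and $(c_1,c_2,c_3)=(9,20,31)$. Up to scale and a constant, the variable of Firm $i$ is $x_i-\kappa_iX$ with $\kappa_i=-\theta_i/(2-\theta_i)\in[-1,0]$. At the outputs $(28,20,12)$ the prices are $(26,30,34)$, and (\ref{lin}) reduces to
\[
2\kappa_2+\kappa_3=-2,\qquad\kappa_1=\kappa_3,\qquad\kappa_1+2\kappa_2=-2.
\]
So this outcome is a strict Nash equilibrium for $\kappa=(-2\tau,\tau-1,-2\tau)$ and every $\tau\in[0,1/2]$. At $\tau=0$, Firms 1 and 3 set outputs and Firm 2 sets its price. At $\tau=1/2$, Firms 1 and 3 set prices and Firm 2 sets $x_2-2p_2$.
\end{enumerate}

\section{Concluding remarks}

Equivalence of patterns does not require symmetric players. With nonzero aggregative cross effects, supporting patterns always come in curves. For generic data the outcome identifies the pattern when there are three players, while for large $n$ the maximal number of equivalent regular patterns is $n^{n/2}$ up to an exponential factor.

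Two questions remain open. For $n\geq4$ we do not know whether all $N_n-1$ supporting patterns can be real. We have also not determined the exact count when $n\geq4$ and $J$ is required to be symmetric, although the upper bound of Theorem \ref{t2} applies to that case.

\end{document}
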